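# The Complexity of Deciding Whether the SDP Relaxation of a Quadratic Program Is the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether the SDP (semidefinite programming) relaxation of a system of $m$ rational quadratic inequalities equals the convex hull of its solution set. Suppose that the relaxation is closed and contains no line, as happens when some nonnegative combination of the inequalities is strictly convex. We then give a necessary and sufficient condition for equality, show that it can be tested in polynomial time for every fixed $m$, and prove that the problem is $\forall\mathbb R$-complete when $m$ is part of the input. Without that assumption, the problem is $\forall\mathbb R$-complete for every fixed $m\ge 21$ and $\forall\exists\mathbb R$-complete in general. For each fixed rational $\rho>1$, deciding whether the relaxation lies in $\rho$ times the convex hull is $\forall\exists\mathbb R$-complete, and $\forall\mathbb R$-complete for every sufficiently large fixed $m$, even when a strictly convex combination exists.

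**Key words:** Semidefinite relaxation, nonconvex quadratic program, convex hull exactness, polynomial-time algorithm, theory of the reals.

## 1. Introduction

Let $\mathcal S^n_+$ denote the cone of $n\times n$ symmetric positive semidefinite matrices, $A\bullet B$ the trace inner product, and $|\cdot|$ the Euclidean norm. Consider a QP (quadratic program) with a linear objective function and the feasible region

$$F=\{x\in\mathbb R^n: f_k(x)\le 0\ (k=1,\dots,m)\},\qquad f_k(x)=x^TQ_kx+q_k^Tx+\pi_k, \tag{1}$$

where the symmetric matrices $Q_k$ may be indefinite. Its SDP relaxation, projected onto the original variables, is

$$\widehat F=\{x:\ f_k(x)+Q_k\bullet Z\le 0\ (k=1,\dots,m)\text{ for some }Z\in\mathcal S^n_+\}. \tag{2}$$

This convex set contains the convex hull $\operatorname{co}F$ and satisfies every constraint of (1) that is convex. We call the relaxation *exact* if $\widehat F=\operatorname{co}F$.

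Fujie and Kojima [8] raised the question of how close $\widehat F$ is to $\operatorname{co}F$. For $s\in\mathbb R^m$, write $f_s=\sum_ks_kf_k$ and $Q(s)=\sum_ks_kQ_k$. They proved that, under a Slater condition, the closure of $\widehat F$ is described by the convex inequalities $f_s\le0$ with $s\ge0$. They also observed that concave constraints can be invisible to the relaxation, and recommended putting strict convexity into the description of $F$.

Many sufficient conditions for various kinds of exactness have been found since then ([1, 4, 20, 21], among others). The closest work is that of Wang and Kılınç-Karzan [21]. They characterize convex hull exactness of epigraphs by the existence of "rounding directions". They derive a sufficient condition in terms of the cone of convex multipliers, and prove it necessary when the polar of that cone is facially exposed.

On the complexity side, recognizing integral polyhedra, which is the linear analogue of our problem, is coNP-complete [16]. Deciding whether the SDP bound is tight for one given objective is NP-hard [13]. Comparing general semialgebraic sets in the Hausdorff distance is complete for the second level of the real hierarchy [11, 19]. For fixed $m$, feasibility of (1) is decidable in polynomial time [2, 9]. These feasibility algorithms do not decide exactness, which has the form "for all $x$ there exist points of $F$", with both quantifiers ranging over spaces of unbounded dimension. To our knowledge, the complexity of exactness had not been determined, either for fixed $m$ or in general.

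The purpose of this paper is to determine it in both cases. The answer depends on the following condition.

**CONDITION 1.1.** $\widehat F$ is closed and contains no line.

It holds for the epigraphs studied in [21], under the standing assumption of that paper. It also follows from strict convexity:

**CONDITION 1.2.** $Q(s)$ is positive definite for some $s\ge0$.

Indeed, the inequality $f_s(x)+Q(s)\bullet Z\le0$ then bounds both $x$ and $Z$, so that $\widehat F$ is compact.

## 2. Main Theorems

For vectors $s^1,\dots,s^p\in\mathbb R^m$ and $0\le i\le p$, put

$$N_i=\{v\in\mathbb R^n: v^TQ(s^j)v=0\ (1\le j\le i)\},\qquad I_i=\{k: s^j_k=0\ (1\le j\le i)\}.$$

We call $s^1,\dots,s^p$ a *convex chain* if, for $i=1,\dots,p$,

$$v^TQ(s^i)v\ge0\quad(v\in N_{i-1}),\qquad s^i_k\ge0\quad(k\in I_{i-1}). \tag{3}$$

The empty chain is allowed. Each $N_i$ of a convex chain is a linear subspace, by induction. The first member of a chain gives a convex-quadratic valid inequality in the sense of [8]. Each later member need only be convex in the directions where its predecessors are flat.

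A *witness* consists of a point $x\in\widehat F$, a vector $d\in\mathbb R^n$, an index $k$ and a convex chain of length $p\le m$ such that

- (W1) $f_k(x)>0$, $\ \nabla f_k(x)^Td\ge0$ and $d^TQ_kd\ge0$;
- (W2) $f_{s^i}(x)=0$ for $i=1,\dots,p$;
- (W3) every $v\in N_p$ with $\nabla f_{s^i}(x)^Tv=0$ $(i=1,\dots,p)$ is a multiple of $d$.

**THEOREM 2.1.**

(i) *If a witness exists, then $\widehat F\ne\operatorname{co}F$.*

(ii) *If Condition 1.1 holds and $\widehat F\ne\operatorname{co}F$, then a witness exists. If $\widehat F$ is also bounded, we may take $d=0$.*

From now on the data in (1) are rational, with total bit length $L$. The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to deciding sentences over the reals with the indicated blocks of quantifiers [19]. They contain NP, coNP and $\Pi_2^p$, respectively. Conditions 1.1 and 1.2 are treated as promises about the input. In the hard instances that satisfy Condition 1.2, the vector $s$ is explicit.

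**THEOREM 2.2.** *Consider the problem of deciding whether $\widehat F=\operatorname{co}F$ under Condition 1.1.*

(i) *For every fixed $m$, it is solvable in time polynomial in $L$.*

(ii) *When $m$ is part of the input, it is $\forall\mathbb R$-complete. Hardness holds even under Condition 1.2.*

(iii) *Assume the exponential time hypothesis. There is a $c>0$ such that, for every sufficiently large fixed $m$, the problem cannot be solved in time $O(L^{cm})$, even under Condition 1.2.*

Dropping Condition 1.1 costs one quantifier.

**THEOREM 2.3.** *Without any assumption on (1), deciding whether $\widehat F=\operatorname{co}F$ is $\forall\exists\mathbb R$-complete. It is $\forall\mathbb R$-complete for every fixed $m\ge21$.*

So does replacing equality by approximation.

**THEOREM 2.4.** *Fix a rational $\rho>1$, and let $m_\rho=24\lceil 2\rho/(\rho-1)\rceil+1$. Deciding whether $\widehat F\subseteq\rho\operatorname{co}F$ is $\forall\exists\mathbb R$-complete. It is $\forall\mathbb R$-complete for every fixed $m\ge m_\rho$. Both statements hold with or without Condition 1.2.*

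The table summarizes these results, which are proved in Section 4.

| Question | $m$ fixed | $m$ in the input |
|---|---|---|
| Exactness, under Condition 1.1 or 1.2 | polynomial time | $\forall\mathbb R$-complete |
| Exactness, no assumption | $\forall\mathbb R$-complete $(m\ge21)$ | $\forall\exists\mathbb R$-complete |
| Factor $\rho>1$, with or without Condition 1.2 | $\forall\mathbb R$-complete $(m\ge m_\rho)$ | $\forall\exists\mathbb R$-complete |

## 3. Some Implications of the Main Theorems

We first illustrate Theorem 2.1 on the set $F_3$ of [8, Section 3], given by

$$f_1=x_1^2-1,\qquad f_2=x_2^2-1,\qquad f_3=1-(x_1-1)^2-(x_2-1)^2 .$$

The point $x=(1,1/2)$ lies in $\widehat F$, with $Z=\operatorname{diag}(0,3/4)$, and violates the third constraint. For $s^1=(2,1,1)$, the convex function $f_{s^1}=x_1^2+2x_1+2x_2-4$ vanishes at $x$. Its flat subspace $N_1$ is the second coordinate axis, along which its derivative is nonzero. We have therefore found a witness with $d=0$, without computing $\operatorname{co}F$.

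In general, inexactness under Condition 1.1 always has such a local certificate. Lemma 4.1(iii) below identifies the two spaces of rounding directions considered in [21], without facial exposedness. Hence the sufficient condition of [21, Theorem 1] is also necessary under the standing assumption of that paper alone.

Exactness is unlikely to have comparable certificates. Suppose that, under Condition 1.2, it were equivalent to the existence of polynomially many real numbers passing a polynomial-time algebraic test. These could be multipliers, a change of variables or a sign pattern. Theorem 2.2(ii) would then give $\exists\mathbb R=\forall\mathbb R$. Unless these classes coincide, every sufficient condition of this form misses some exact relaxations.

Finally, let Condition 1.2 hold and fix $m$. By Theorem 2.2(i), we can decide in polynomial time whether the SDP bound is tight for *all* linear objectives at once. For $m\ge97$, however, Theorem 2.4 shows that deciding whether $\widehat F\subseteq2\operatorname{co}F$ is coNP-hard. Unless P = NP, it is thus easier to recognize that the gap is zero than to recognize that it is small.

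## 4. Proofs of the Main Theorems

We use the following known results.

**(A)** A closed convex set containing no line is the convex hull of its extreme points and its extreme rays, that is, its faces that are half-lines (Klee [12]).

**(B)** First-order sentences over the reals with a fixed number of variables can be decided in time polynomial in their length and in the degrees of their polynomials. For real coefficients, polynomially many arithmetic operations and comparisons suffice (Renegar [18]).

**(C)** A problem is in $\exists\mathbb R$ if its positive instances are exactly those having a certificate of polynomially many real numbers that can be verified with polynomially many arithmetic operations and comparisons, using only rational constants [5, 7].

**(D)** Given a list of ordered triples of labels, it is $\exists\mathbb R$-complete to decide whether the labels can be placed in the plane so that every listed triple is strictly counterclockwise (Mnëv [15]; see [14]).

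**(E)** It is $\forall\exists\mathbb R$-complete to decide sentences $\forall\xi\in[-1,1]^k\ \exists\eta\in[-1,1]^l:\ h(\xi,\eta)\le0$, where $h$ is an integer polynomial of degree at most a suitable absolute constant [6, 19].

We need four lemmas. The first describes the faces of $\widehat F$, using the facial reduction procedure of Borwein and Wolkowicz [3]. Let $f=(f_1,\dots,f_m)$, let $J(x)$ be its Jacobian matrix, and put

$$\mathcal Q[v]=(v^TQ_kv)_{k=1}^m,\qquad \mathcal K=\{(Q_k\bullet Z)_{k=1}^m+r:\ Z\in\mathcal S^n_+,\ r\ge0\}.$$

The convex cone $\mathcal K$ need not be closed. It is generated by the vectors $\mathcal Q[v]$ and the unit vectors, and $\widehat F=\{x:-f(x)\in\mathcal K\}$. For $a\in\mathcal K$ and $x\in\widehat F$, define

$$\begin{aligned}
E(a)&=\{b\in\mathbb R^m: a\pm\epsilon b\in\mathcal K\text{ for some }\epsilon>0\},\\
N(a)&=\{v\in\mathbb R^n:\mathcal Q[v]\in E(a)\},\\
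R(x)&=\{v\in\mathbb R^n: x\pm\epsilon v\in\widehat F\text{ for some }\epsilon>0\}.
\end{aligned}$$

**LEMMA 4.1.** *Let $x\in\widehat F$ and $a=-f(x)$.*

(i) *Every convex chain orthogonal to $a$ satisfies $E(a)\subseteq\{s^1,\dots,s^p\}^\perp$ and $N(a)\subseteq N_p$.*

(ii) *Some such chain, with $p\le m$, gives equality in both inclusions. In particular, $E(a)$ and $N(a)$ are linear subspaces.*

(iii) $R(x)=\{v\in N(a): J(x)v\in E(a)\}$.

*Proof.* For a convex chain, put $W_i=\{s^1,\dots,s^i\}^\perp$ and $\mathcal K_i=\mathcal K\cap W_i$. Let $b=\sum_j\mathcal Q[v^j]+r$ with $r\ge0$. By (3) and induction on $i$, we have $b\in\mathcal K_i$ if and only if every $v^j$ lies in $N_i$ and $r$ is supported on $I_i$. Thus (3) says precisely that $s^i$ is nonnegative on $\mathcal K_{i-1}$.

(i) If $a\pm\epsilon b\in\mathcal K_{i-1}$ and $a^Ts^i=0$, then $b^Ts^i=0$, so that $a\pm\epsilon b\in\mathcal K_i$. Induction gives $E(a)\subseteq W_p$. The second inclusion follows because $N_p=\{v:\mathcal Q[v]\in W_p\}$.

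(ii) Start with the empty chain. If $E(a)\ne W_i$, then $a$ is not an interior point of $\mathcal K_i$ relative to $W_i$. Hence some nonzero $s\in W_i$ satisfies $s^Tb\ge s^Ta$ for all $b\in\mathcal K_i$. Taking $b=0$ and $b=2a$ gives $s^Ta=0$, so we can append $s$ to the chain. This lowers the dimension of $W_i$, and the process stops after at most $m$ steps.

(iii) We have $-f(x\pm v)=a\mp J(x)v-\mathcal Q[v]$. Let $v\in R(x)$, scaled so that both of these vectors lie in $\mathcal K$. Adding $\mathcal Q[v]\in\mathcal K$ to them shows that $J(x)v\in E(a)$. Averaging them gives $a-\mathcal Q[v]\in\mathcal K$. Since also $a+\mathcal Q[v]\in\mathcal K$, we get $v\in N(a)$.

Conversely, let $J(x)v$ and $\mathcal Q[v]$ lie in $E(a)$. Then $-f(x\pm\epsilon v)$ is the midpoint of $a\mp2\epsilon J(x)v$ and $a-2\epsilon^2\mathcal Q[v]$, both of which lie in $\mathcal K$ for small $\epsilon$. □

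The next lemma is a parametric form of the feasibility results of Barvinok [2] and of Grigoriev and Pasechnik [9]. The perturbation used in its proof comes from their work.

**LEMMA 4.2.** *Fix $k$. Given a map $\phi:\mathbb R^N\to\mathbb R^k$ whose components are rational polynomials of degree at most two, we can construct in polynomial time a first-order formula defining $\phi(\mathbb R^N)$, with $O(k)$ variables and polynomials of degree $O(N)$. For real coefficients, the construction takes polynomially many arithmetic operations and comparisons.*

*Proof.* Write $\phi_i(z)=z^TA_iz+2b_i^Tz+c_i$ with $A_i$ symmetric. Let $D=\operatorname{diag}(1,\dots,N)$. For $\lambda=(\lambda_0,\dots,\lambda_k)$, put

$$M(\lambda,\epsilon)=\lambda_0I+\sum_{i=1}^k\lambda_i(A_i+\epsilon D^i),\qquad b(\lambda)=\sum_{i=1}^k\lambda_ib_i .$$

We claim that, for all but finitely many $\epsilon$,

$$\operatorname{rank}M(\lambda,\epsilon)\ge N-k\quad\text{for every }\lambda\ne0. \tag{4}$$

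Consider the pairs $([\lambda],\tau)\in\mathbb P^k(\mathbb C)\times\mathbb C$ for which $\lambda_0I+\sum_i\lambda_i(\tau A_i+D^i)$ has rank less than $N-k$. They form a Zariski closed set. Since projective space is complete, its projection to $\mathbb C$ is Zariski closed. The projection omits $\tau=0$, because the nonzero polynomial $\sum_{i=0}^k\lambda_it^i$ has at most $k$ roots. It is therefore finite. Setting $\tau=1/\epsilon$ and rescaling $\lambda_1,\dots,\lambda_k$ proves the claim.

Let $S\subseteq\{1,\dots,N\}$ have at most $k$ elements, and let $T$ be its complement. Where $\Delta_S=\det M_{TT}\ne0$, define $z=\zeta_S(\lambda,\epsilon,w)$, for $w\in\mathbb R^k$, by

$$z_S=(w_1,\dots,w_{|S|}),\qquad z_T=-M_{TT}^{-1}\bigl(M_{TS}z_S+b(\lambda)_T\bigr).$$

An empty determinant is 1. We show that $y\in\phi(\mathbb R^N)$ if and only if

$$\exists r\ \forall\delta>0\ \exists\lambda,\epsilon,w:\ \bigvee_S\Bigl[\Delta_S\ne0,\ \ |\zeta_S|^2\le r,\ \ |\phi(\zeta_S)-y|^2<\delta\Bigr]. \tag{5}$$

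If (5) holds, compactness of the ball gives $y\in\phi(\mathbb R^N)$.

Conversely, let $y=\phi(z^0)$ and $r=|z^0|^2$. Take a small $\epsilon>0$ satisfying (4), and put $\phi_i^\epsilon(z)=\phi_i(z)+\epsilon z^TD^iz$. Let $z$ be a point of least norm with $\phi^\epsilon(z)=\phi^\epsilon(z^0)$. Then $|z|^2\le r$ and $|\phi_i(z)-y_i|\le\epsilon N^kr$. The gradients of $|z|^2,\phi^\epsilon_1,\dots,\phi^\epsilon_k$ are linearly dependent at $z$, so that $M(\lambda,\epsilon)z+b(\lambda)=0$ for some $\lambda\ne0$. A symmetric matrix has a nonsingular principal submatrix whose order is its rank. By (4), $z=\zeta_S(\lambda,\epsilon,w)$ for some $S$ and $w$. This proves (5).

There are $O(N^k)$ sets $S$. By Cramer's rule, multiplying by even powers of $\Delta_S$ turns the conditions in (5) into polynomial conditions of degree $O(N)$ in $3k+4$ variables. For fixed $k$, the determinants involved can be expanded in polynomial time by interpolation. □

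The remaining two lemmas serve the lower bounds. The next one builds on the observation of [8] that the relaxation can ignore a constraint containing a concave term.

**LEMMA 4.3.** *Given rational quadratic forms $h_1,\dots,h_T$, we can construct in polynomial time a system (1) with $m=T+6$, satisfying Condition 1.2, whose relaxation is exact if and only if the system $h_j(u)>0$ $(j=1,\dots,T)$ has no solution.*

*Proof.* Scale the forms so that $|h_j(u)|\le|u|^2$. Let $C$ be the set of $(u,t,w)$ satisfying the convex constraints

$$|u|^2\le1,\qquad |u|^2-h_j(u)\le t\ \ (j=1,\dots,T),\qquad t\le2,\qquad 0\le w\le1 .$$

Define $F$ by adding

$$|u|^2+t^2+w^2\le7,\qquad |u|^2-t-w^2\le0 .$$

The first added constraint gives Condition 1.2. On $C$ we have $t\ge0$ and $|u|^2+t^2+w^2\le6$. Hence the matrix $Z$ whose only nonzero entry is $Z_{ww}=1$ satisfies (2) at every point of $C$, and $\widehat F=C$.

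If the strict system has no solution, then $|u|^2\le t$ throughout $C$, so that $F=C$.

Otherwise, take a solution with $|u|=1$, and put $t=1-\min_jh_j(u)<1$. Then $(u,t,0)\in C$. A representation of this point as a convex combination of points of $F$ could use only points with $w=0$. These all satisfy the convex inequality $|u|^2\le t$, which $(u,t,0)$ violates. □

A *covering system* consists of rational polynomials $g_1(u,z),\dots,g_\ell(u,z)$ of degree at most two, together with a rational $B>0$ such that $|z|\le B$ whenever $|u|\le1$ and all $g_l(u,z)\le0$. We say that it *covers* a unit vector $u$ if some $z$ satisfies $g_l(u,z)\le0$ for all $l$.

**LEMMA 4.4.** *Deciding whether a covering system covers every unit vector is $\forall\exists\mathbb R$-hard. It is $\forall\mathbb R$-hard for $\ell=9$.*

*Proof.* Take a sentence as in (E), and let $u\in\mathbb R^{k+1}$. Impose

$$\xi_j^2\le1,\qquad (ku_j-\xi_j)(1-\xi_j)\le0,\qquad (ku_j-\xi_j)(-1-\xi_j)\le0\qquad(j=1,\dots,k).$$

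These constraints say that $\xi_j$ is the point of $[-1,1]$ nearest to $ku_j$. As $u$ ranges over the unit sphere, $\xi$ ranges over all of $[-1,1]^k$. Add the constraints $\eta_j^2\le1$. Introduce variables for the monomials of $h$ by successive quadratic equations, and write $h\le0$ as a linear inequality. Let $z$ collect all variables other than $u$. Its entries lie in $[-1,1]$, and every unit vector is covered exactly when the sentence is true.

For the second assertion, take an instance of (D) with $T$ triples, and let $u$ collect the coordinates of the points. The $j$th triple is strictly counterclockwise exactly when a $2\times2$ determinant

$$h_j(u)=\alpha_{j1}(u)\alpha_{j2}(u)-\alpha_{j3}(u)\alpha_{j4}(u) \tag{6}$$

is positive. Here each $\alpha_{ji}(u)$ is a difference of two coordinates of $u$. For $z=(\zeta,\tau,\xi)\in\mathbb R^T\times\mathbb R\times\mathbb R^4$, impose

$$\sum_j\zeta_j^2=1,\qquad\sum_jj\zeta_j^2=\tau,\qquad\sum_jj^2\zeta_j^2\le\tau^2,$$

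$$\xi_i=\sum_j\zeta_j\alpha_{ji}(u)\ \ (i=1,\dots,4),\qquad\xi_1\xi_2-\xi_3\xi_4\le0 .$$

The first line gives $\sum_j(j-\tau)^2\zeta_j^2\le0$. It therefore holds exactly when, for some $j$, we have $\tau=j$ and $\zeta$ is plus or minus the $j$th unit vector. Hence $u$ is covered exactly when some $h_j(u)\le0$. By homogeneity, every unit vector is covered exactly when the instance of (D) has no solution. We may take $B=T+3$.

The six equations, written as $e_i=0$, are equivalent to the seven inequalities $e_i\le0$ and $-\sum_ie_i\le0$. Thus $\ell=9$. □

*Proof of Theorem 2.1.* (i) By (W2), the chain is orthogonal to $a=-f(x)$. Lemma 4.1 and (W3) give $R(x)\subseteq\mathbb Rd$. Suppose that $x=\sum_j\theta_jx^j$ is a convex combination of points $x^j\in F$ with positive weights. Then $x\pm\theta_j(x^j-x)\in\widehat F$, so that $x^j-x\in\mathbb Rd$ for every $j$. At least one $x^j$ therefore has the form $x+td$ with $t\ge0$. By (W1), $f_k(x^j)>0$, a contradiction. Thus $x\in\widehat F\setminus\operatorname{co}F$.

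(ii) Suppose that every extreme point of $\widehat F$ lies in $F$ and every extreme ray meets $F$ in an unbounded set. The endpoint of an extreme ray is an extreme point, so (A) gives $\widehat F=\operatorname{co}F$. Hence one of the following two cases occurs.

In the first case, some extreme point $x$ violates a constraint $k$. We take $d=0$.

In the second case, some extreme ray $\{x^0+td:t\ge0\}$, with $|d|=1$, meets $F$ in a bounded set. This is impossible if $\widehat F$ is bounded. For some $k$, the polynomial $t\mapsto f_k(x^0+td)$ is positive for all large $t$. Its quadratic coefficient is then nonnegative, and so is its derivative for large $t$. We take $x=x^0+td$ with $t$ large.

In both cases,

$$x\in\widehat F,\qquad\text{(W1) holds},\qquad R(x)=\mathbb Rd. \tag{7}$$

The chain of Lemma 4.1(ii) satisfies (W2). By Lemma 4.1(iii), it also satisfies (W3). □

*Proof of Theorem 2.2.* (i) Call a relation *short* if we can construct, in polynomial time, a formula defining it whose degrees are polynomially bounded and whose number of variables is bounded in terms of $m$. We express inexactness by short sentences.

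By Carathéodory's theorem for cones, $\mathcal K$ is the image of the quadratic map

$$(v^1,\dots,v^m,t)\mapsto\sum_{j=1}^m\mathcal Q[v^j]+(t_1^2,\dots,t_m^2).$$

By Lemma 4.2, the relation $a\in\mathcal K$ is short. So is the relation $b\in E(a)$.

For $0\le r\le m+2$, let $U_r$ be the set of tuples $(a,b^1,\dots,b^r,c^1,\dots,c^r)$ such that

$$a=-f(x),\qquad b^j=J(x)v^j,\qquad c^j=\mathcal Q[v^j]\qquad(j=1,\dots,r)$$

for some $x\in\mathbb R^n$ and some orthonormal $v^1,\dots,v^r\in\mathbb R^n$. These quantities and the products $(v^i)^Tv^j$ have degree at most two in $(x,v^1,\dots,v^r)$. By Lemma 4.2, membership in $U_r$ is short.

For $0\le r\le m+1$, $\ 0\le e\le\min\{1,r\}$ and $1\le k\le m$, consider the sentence asserting that some tuple $(a,b,c)\in U_r$ has the following properties.

1. $a\in\mathcal K$ and $a_k<0$. If $e=1$, then also $b^1_k\ge0$ and $c^1_k\ge0$.
2. $c^1,\dots,c^r\in E(a)$.
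3. No tuple $(\bar a,\bar b,\bar c)\in U_{r+1}$ has $\bar c^1,\dots,\bar c^{r+1}\in E(a)$.
4. For all $\xi\in\mathbb R^r$, if $\sum_j\xi_jb^j\in E(a)$, then $\xi_j=0$ for all $j>e$.

Each of these sentences is short, and (B) decides it in polynomial time. We claim that the relaxation is inexact exactly when one of them is true.

Suppose that one is true, and let $x,v^1,\dots,v^r$ produce the tuple. Put $d=0$ if $e=0$, and $d=v^1$ if $e=1$. Property 1 gives $x\in\widehat F$ and (W1). Property 2 says that the $v^j$ lie in the subspace $N(a)$. Property 3 says that $N(a)$ does not contain $r+1$ orthonormal vectors. Hence the $v^j$ form a basis of $N(a)$. By Lemma 4.1(iii), property 4 gives $R(x)\subseteq\mathbb Rd$. The proof of Theorem 2.1(i) shows that $x\notin\operatorname{co}F$.

Conversely, suppose that the relaxation is inexact. Take $x,d,k$ as in (7), and put $a=-f(x)$. By Lemma 4.1(iii), $R(x)$ is the kernel of a linear map from $N(a)$ to $\mathbb R^m/E(a)$. Hence $r=\dim N(a)\le m+1$. Choose an orthonormal basis of $N(a)$, beginning with $d$ if $d\ne0$. The resulting tuple has properties 1–4 with $e=\dim R(x)$.

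(ii) A witness, together with a matrix $Z$ as in (2), consists of polynomially many real numbers. To verify it, we evaluate polynomials, compute bases of the subspaces $N_i$ and of the subspace in (W3), and test matrices for positive semidefiniteness. Gaussian elimination does this with polynomially many operations. By Theorem 2.1 and (C), exactness under Condition 1.1 is in $\forall\mathbb R$. Hardness follows from (D) by applying Lemma 4.3 to the forms (6).

(iii) By the sparsification lemma [10] and the standard reduction from 3-SAT, the hypothesis gives a $\gamma>0$ such that Subset Sum with $N$ integers of $O(N)$ bits cannot be solved in time $O(2^{\gamma N})$. We use the grouping idea of [17].

Fix $k$, and split the integers into $k$ groups of size at most $\lceil N/k\rceil$. List the subset sums $a_{ij}$ of the $i$th group. Let $b$ be the target, let $A=\max\{1,\max|a_{ij}|\}$, and put $\delta=1/(72k^2A^2)$. Consider the $3k+1$ quadratic forms

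$$e_{i0}=\sum_j\zeta_{ij}^2-\sigma^2,\qquad e_{i1}=\sum_ja_{ij}\zeta_{ij}^2-\tau_i\sigma,\qquad e_{i2}=\sum_ja_{ij}^2\zeta_{ij}^2-\tau_i^2,$$

$$e_*=\sigma\Bigl(\sum_i\tau_i-b\sigma\Bigr).$$

Impose the two strict inequalities $\delta\sigma^2\pm e>0$ for each of these forms $e$. A solution of the Subset Sum instance makes all the forms vanish with $\sigma=1$.

Conversely, a solution of the strict system has $\sigma\ne0$, and we may scale it so that $\sigma=1$. Then $1/2\le\sum_j\zeta_{ij}^2\le3/2$ and $|\tau_i|\le2A$. Moreover,

$$\sum_j(a_{ij}-\tau_i)^2\zeta_{ij}^2=e_{i2}-2\tau_ie_{i1}+\tau_i^2e_{i0}\le9A^2\delta .$$

Hence each $\tau_i$ is within $1/(2k)$ of some $a_{ij}$. The sum of these $k$ integers differs from $b$ by at most $1/2+\delta<1$, so it equals $b$.

Lemma 4.3 now gives an instance with $m=6k+8$. Its length and its construction time are at most $2^{2N/k}N^{O(1)}$. An algorithm running in time $O(L^\beta)$, with $\beta\ge1$, must therefore have $2\beta/k\ge\gamma$. Other values of $m$ are reached by repeating a constraint. □

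*Proof of Theorem 2.3.* We prove the upper bounds for the question whether $\widehat F\subseteq\rho\operatorname{co}F$, for any fixed rational $\rho\ge1$. The case $\rho=1$ is exactness.

The inclusion says that for all $x$ and $Z=VV^T$ satisfying (2), there exist $n+1$ points of $F$ having $x/\rho$ as a convex combination. Thus the question is in $\forall\exists\mathbb R$.

Now fix $m$. We use lexicographic separation. A point $y$ lies outside $\operatorname{co}F$ if and only if $y\notin F$ and there is a basis $c^1,\dots,c^n$ of $\mathbb R^n$ for which each of the systems

$$f(z)\le0,\qquad\sum_{j<i}\bigl((c^j)^T(z-y)\bigr)^2=0,\qquad(c^i)^T(z-y)<0\qquad(i=1,\dots,n) \tag{8}$$

is infeasible. Indeed, given such a basis, the vector $((c^i)^T(z-y))_{i=1}^n$ is nonzero with a positive first nonzero entry for every $z\in F$. This property is preserved by convex combinations, so $y\notin\operatorname{co}F$. Conversely, if $y\notin\operatorname{co}F$, choose $c^i\ne0$ orthogonal to its predecessors so that it weakly separates $y$ from $\operatorname{co}F$ within $y+\{c^1,\dots,c^{i-1}\}^\perp$.

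Each system (8) is a question about the image of a quadratic map with $m+2$ components. By Lemma 4.2 and (B), it can be decided with polynomially many arithmetic operations and comparisons. Hence $x$, $Z$ and a basis for $y=x/\rho$ certify failure of the inclusion. By (C), the question is in $\forall\mathbb R$.

For the lower bounds, take a covering system. Define $F$, in the variables $(u,z,w,z',w')$, by the $2\ell+3$ constraints

$$|u|^2\le1,\qquad g_l(u,z)\le w^2,\qquad g_l(u,z')\le w'^2\quad(l=1,\dots,\ell),\qquad\pm ww'\le0 .$$

Let $Z$ be supported on the coordinates $w,w'$, with off-diagonal entry $-ww'$ and large diagonal entries. This choice shows that $\widehat F$ consists of all points with $|u|\le1$.

Suppose that a unit vector $u$ is covered, by $\bar z$ say. For every $z'$, the points $(u,\bar z,0,z',\pm M)$ lie in $F$ when $M$ is large. Hence $\operatorname{co}F$ contains every point $(u,\bar z,0,z',w')$. By symmetry, it contains every point $(u,z,w,\bar z,0)$. The midpoints of such pairs are all the points with first block $u$. If every unit vector is covered, it follows that $\operatorname{co}F=\widehat F$.

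Suppose instead that a unit vector $u^0$ is not covered. Every point of $F$ has $w=0$ or $w'=0$, so none has first block $u^0$. Since $u^0$ is an extreme point of the unit ball, no point of $\operatorname{co}F$ has first block $u^0$ either. Thus $\operatorname{co}F\ne\widehat F$.

Lemma 4.4 gives both lower bounds, with $m=21$ for $\ell=9$. Larger $m$ are reached by repeating a constraint. □

*Proof of Theorem 2.4.* The upper bounds were proved above. For the lower bounds, put $\nu=\lceil2\rho/(\rho-1)\rceil$, so that $\nu/\rho\le\nu-2$. Fix rational numbers

$$-1=\omega_1<\dots<\omega_\nu\le-1/\rho,\qquad1/\rho\le\omega_{\nu+1}<\dots<\omega_{2\nu}=1,$$

and let $\gamma=\min_i(\omega_{i+1}-\omega_i)^2$, which is less than 1.

Take a covering system and add the polynomial $g_0=|u|^2-1$. Multiply the $g_l$ by a positive rational number so that $g_l(u,z)\le\gamma$ whenever $|u|\le\rho$ and $|z|\le B$. Define $F$, in the variables $(u,w,z^1,\dots,z^{2\nu})$, by

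$$\begin{aligned}
&|u|^2\le\rho^2,\qquad w^2\le1,\qquad|z^i|^2\le B^2&&(1\le i\le2\nu),\\
&(w-\omega_i)(\omega_{i+1}-w)\le0&&(1\le i<2\nu),\\
&g_l(u,z^i)\le(w-\omega_i)^2&&(0\le l\le\ell,\ 1\le i\le2\nu).
\end{aligned}$$

There are $2\nu(\ell+3)+1$ constraints, which equals $m_\rho$ when $\ell=9$. The constraints in the first line define a convex set $C\supseteq\widehat F$. Their sum is strictly convex, so Condition 1.2 holds. Every point of $F$ has $w=\omega_i$ for some $i$. For this $i$ we have $g_l(u,z^i)\le0$ for all $l$, and in particular $|u|\le1$.

Suppose that a unit vector $u^0$ is not covered. As in the preceding proof, $(u^0,0,\dots,0)\notin\operatorname{co}F$. However, $(\rho u^0,0,\dots,0)\in\widehat F$, as shown by the matrix $Z$ whose only nonzero entry is $Z_{ww}=1$. Hence $\widehat F\not\subseteq\rho\operatorname{co}F$.

Suppose now that every unit vector is covered. Fix a unit vector $u$, covered by $\bar z$, and vectors $z^1,\dots,z^{2\nu}$ of norm at most $B/\rho$. Let $G$ be either $\{1,\dots,\nu\}$ or $\{\nu+1,\dots,2\nu\}$. For each $i\in G$, form the point with first block $u$, with $w=\omega_i$, and with $j$th $z$-block equal to

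$$\bar z\quad(j=i),\qquad\frac{\nu z^j-\bar z}{\nu-1}\quad(j\in G\setminus\{i\}),\qquad z^j\quad(j\notin G).$$

All these blocks have norm at most $B$, because $\nu/\rho+1\le\nu-1$. By the choice of $\gamma$, the point lies in $F$. The average of these $\nu$ points is $(u,\bar w,z^1,\dots,z^{2\nu})$, where $\bar w\le-1/\rho$ for one choice of $G$ and $\bar w\ge1/\rho$ for the other. Taking convex combinations over $G$ and $u$ gives $C/\rho\subseteq\operatorname{co}F$. Hence $\widehat F\subseteq\rho\operatorname{co}F$.

Lemma 4.4 completes the proof, again with repeated constraints for larger $m$. □

## 5. Concluding Remarks

The polynomial-time test rests on two facts. The subspace $N(a)$ depends on $x$ only through the $m$ values $f_k(x)$, and its dimension is at most $m+1$ on the extreme points and extreme rays of $\widehat F$. When $\widehat F$ contains a line, it has no such faces, and Theorem 2.3 shows that no other polynomial-time test exists for $m\ge21$ unless P = NP.

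The algorithm of Theorem 2.2(i) uses quantifier elimination and is not intended for practical computation. Its exponent must grow at least linearly with $m$ under the exponential time hypothesis, but we have not shown that linear growth is attainable. We have also not tried to minimize the thresholds $21$ and $m_\rho$.
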